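# Multiextremality of reduced functions in the nested dimensionality reduction scheme: sharp exponents

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The nested scheme replaces the minimization of a function of $N$ variables by the minimization of a one-dimensional reduced function. This paper determines how many local minima of depth $\varepsilon$ the reduced function can have when the objective function has bounded derivatives up to order $k\ge3$ on the unit cube. The largest number is of order $\varepsilon^{-\beta}$, up to a logarithmic factor if $N=k$, where $\beta$ is an explicit ratio of binomial sums. For $2\le N<k$ this exponent is strictly smaller than both classical bounds, $N/k$ and $1/2$. For example, $\beta=4/9$ for $N=2$, $k=3$. The sharp exponent is also found for the number of points of non-smoothness at which the derivative of the reduced function jumps from at least $\delta$ to at most $-\delta$.

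**KEYWORDS** Multiextremal optimization; dimensionality reduction; reduced functions; points of non-smoothness; quantitative Sard theorem

## 1. Introduction

Consider the global optimization problem

$$\min\{\varphi(y):y\in D\},\qquad D=[0,1]^N,\quad N\ge2. \tag{1}$$

The nested dimensionality reduction scheme [3,8] solves it by applying a one-dimensional method to the *reduced function*

$$\widetilde\varphi(x)=\min\{\varphi(x,y_2,\dots,y_N):0\le y_i\le1\},\qquad 0\le x\le 1. \tag{2}$$

Gergel and Goryachih [3] combine this scheme with methods that exploit the smoothness of $\varphi$. They point out that $\widetilde\varphi$ may have many points of non-smoothness, and they compare experimentally the difficulty of reduced functions with that of ordinary one-dimensional sections of $\varphi$. This suggests a question: *how multiextremal can the reduced function of a smooth function be?*

Let $k\ge3$ be an integer. Let $\Phi_{N,k}$ be the class of functions $\varphi\in C^k(D)$ whose partial derivatives of orders $0,\dots,k$ are at most 1 in absolute value. For such functions $\widetilde\varphi(x)-x^2/2$ is concave, so the one-sided derivatives $\widetilde\varphi'_\pm$ exist. An interval $[x',x'']\subset[0,1]$ is called an *$\varepsilon$-basin* if

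$$\min_{[x',x'']}\widetilde\varphi\le\min\{\widetilde\varphi(x'),\widetilde\varphi(x'')\}-\varepsilon. \tag{3}$$

A point $x\in(0,1)$ is called a *$\delta$-peak* if $\widetilde\varphi'_-(x)\ge\delta$ and $\widetilde\varphi'_+(x)\le-\delta$. Denote by $\nu(\varepsilon)$ the largest number of non-overlapping $\varepsilon$-basins, and by $\mu(\delta)$ the largest number of $\delta$-peaks, over all $\varphi\in\Phi_{N,k}$.

Two estimates of $\nu$ follow from known results. The function $\varphi$ itself has $O(\varepsilon^{-N/k})$ local minima of depth $\varepsilon$. Bounds of this kind go back to Yomdin [12], and a recent general form is given in [1]. Also, the concavity of $\widetilde\varphi-x^2/2$ forces every $\varepsilon$-basin to have length at least of order $\sqrt\varepsilon$. Thus

$$\nu(\varepsilon)=O\big(\varepsilon^{-\min\{N/k,\,1/2\}}\big). \tag{4}$$

The regularity and complexity of extrema of smooth families were studied by Yomdin [11,13] and, in the convex case, by Kiselman [4]. To the author's knowledge, the exact orders of $\nu$ and $\mu$ have not been determined.

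The main contribution of this paper is to find their exponents. Put

$$A=\sum_{j=0}^{N-2}\binom{k-2}{j},\qquad B=\binom{k-2}{N-1},\qquad \beta=\frac{kA+B}{k(2A+B)}, \tag{5}$$

$$\gamma_0=1-\frac{(N-1)B}{kA},\qquad \gamma_1=\frac{\beta}{1-\beta}=\frac{kA+B}{kA+(k-1)B},\qquad \gamma=\max\{\gamma_0,\gamma_1\}. \tag{6}$$

It is proved that $\nu(\varepsilon)$ has order $\varepsilon^{-\beta}$ and $\mu(\delta)$ has order $\delta^{-\gamma}$. The only gaps are logarithmic. They occur when $N=k$ and, for $\mu$, when $N<k$ and $\gamma_0=\gamma_1$. In particular, (4) is improved by a power of $\varepsilon$ whenever $2\le N<k$.

The upper estimates use Yomdin's method of integrating along paths in semialgebraic sets defined by Taylor polynomials [10,13], together with Kurdyka's decomposition [5,6]. Each eigenvalue of the Hessian is given its own length scale, much as the largest one is in the argument of Fefferman and Phong [2]. The binomial coefficients arise from balancing these scales. The lower estimates iterate a finite version of Whitney's example [9], once for each eliminated variable.

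In Section 2, the worst-case functions are constructed. Section 3 estimates the number of near-critical points with separated first coordinates. The main theorems are proved in Section 4, and Section 5 discusses the values of the exponents. Throughout, $c$ and $C$ denote positive constants depending only on $N$ and $k$, $|\cdot|$ is the Euclidean norm, and $e$ is the first coordinate vector.

## 2. Construction of the worst-case functions

The first lemma turns a suitable finite set into a function whose reduced function contains a chain of equal parabolas.

**Lemma 2.1:** *Let $L\ge1$, $\theta\in[1/N,1]$ and $a,v\in\mathbb R^N$. Let $H$ be a symmetric matrix and $S\subset\mathbb R^N$ a set of $n\ge2$ points. Suppose that*

1. *$z^THz\ge\theta(a\cdot z)^2$ for all $z$, with equality at $z=v$, where $a\cdot v=1$ and $|v|\le1/4$;*
2. *$\{a\cdot p:p\in S\}=\{0,1,\dots,n-1\}$;*
3. *$\|H\|\le CL^{k-2}$, and for distinct $p,p'\in S$*

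$$1\le|p-p'|\le CL,\qquad |H(p-p')|\le C|p-p'|^{k-1}.$$

*Then there is $\varphi\in\Phi_{N,k}$ whose reduced function has $n$ non-overlapping $cL^{-k}$-basins and $n-1$ points that are $c|a|L^{1-k}$-peaks.*

**Proof:** Take the Whitney partition of unity $\{\chi_Q\}$ on $\mathbb R^N\setminus S$ [7, Ch. VI], and let $p_Q$ be a point of $S$ nearest to the cube $Q$. The functions $\chi_Q$ are smooth and non-negative, and their supports have bounded overlap. If $z\in\operatorname{supp}\chi_Q$ and $r=\operatorname{dist}(z,S)$, then $|z-p_Q|\le6r$ and the derivatives of $\chi_Q$ of order $j$ at $z$ are $O(r^{-j})$. Put

$$f_p(z)=(z-p)^TH(z-p),\qquad f=\sum_Q\chi_Qf_{p_Q},\qquad f|_S=0 .$$

If $|z-p|\le1/8$ for some $p\in S$, only cubes with $p_Q=p$ contribute, so $f(z)=f_p(z)$. Hence $f$ is smooth.

For an arbitrary $z\notin S$, let $p$ be a nearest point of $S$ and write $f=f_p+\sum\chi_Q(f_{p_Q}-f_p)$. The difference

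$$f_{p_Q}(z)-f_p(z)=(2z-p-p_Q)^TH(p-p_Q)$$

is affine. For the contributing cubes its gradient is $O(r^{k-1})$ and its value at $z$ is $O(r^k)$. Therefore the derivatives of $f$ of order $j\le k$ are $O(L^{k-j})$ within distance $CL$ of $S$.

Each value of $f$ is a convex combination of values of the $f_p$. Consequently

$$f(z)\ge\theta\operatorname{dist}(a\cdot z,\mathbb Z)^2,$$

with equality at the points $p+\xi v$, where $p\in S$ and $|\xi|\le1/2$.

Let $T$ be a similarity mapping $D$ onto a cube of side $CL$ that contains the 1-neighbourhood of $S$, with the first axis directed along $a$. Then $\varphi=cL^{-k}f\circ T$ belongs to $\Phi_{N,k}$ for small $c$. The quantity $X=a\cdot T(y)$ is an affine function of $y_1$ with slope $CL|a|$. For $-1/2\le X\le n-1/2$ one has $\widetilde\varphi=c\theta L^{-k}\operatorname{dist}(X,\mathbb Z)^2$, which proves the lemma. ■

The next lemma is a finite form of the Cantor construction in [9].

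**Lemma 2.2:** *For $1\le l<N$ there are points $g_0,g_1,\ldots\in\mathbb R^l$ with $|g_i-g_j|^{k-1}\ge|i-j|$ such that, for $J\ge2$,*

$$\max_{j<J}|g_j|\le\begin{cases}CJ^{1/l},&l<k-1,\\ CJ^{1/l}\ln J,&l=k-1,\\ CJ^{1/(k-1)},&l>k-1.\end{cases}$$

**Proof:** Start with $g_0=0$ and $L_0=0$. Suppose the first $2^{l(i-1)}$ points lie in $[0,L_{i-1}]^l$. Put $L_i=2L_{i-1}+2^{li/(k-1)}$. Place a translate of this configuration in each corner of $[0,L_i]^l$, and number the points copy by copy, beginning with the original. Points of different copies are at least $2^{li/(k-1)}$ apart, while their numbers differ by less than $2^{li}$. The size estimates follow from $L_i=\sum_{j=1}^i2^{i-j}2^{lj/(k-1)}$. ■

Now let $N<k$. For $t\ge1$ and $1\le d\le N$, define the scales

$$t_d=t^{\binom{k-2}{d-1}},\quad h_1=1,\quad \sigma_d=t_dh_d,\quad h_{d+1}=t_d\sigma_d,\quad a_d=h_d^{(k-2)/2},\quad n_d=a_d\sigma_d. \tag{7}$$

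The identity $(k-d)\binom{k-2}{d-2}=(d-1)\binom{k-2}{d-1}$ gives $t_{d-1}^{k-d}=t_d^{d-1}$. Since $n_1=t$ and $n_d/n_{d-1}=t_{d-1}^{k-1}t_d$, it follows that

$$\frac{n_d}{n_{d-1}}=(t_{d-1}t_d)^{d-1}t_d\quad(d\ge2),\qquad n_d=\frac{\sigma_d^d}{h_1\cdots h_d}. \tag{8}$$

At the last level,

$$h_N=t^{2A},\qquad\sigma_N=t^{2A+B},\qquad n_N=t^{kA+B}. \tag{9}$$

Put $a=(a_1,\dots,a_N)$, and regard $\mathbb R^d$ as the span of the first $d$ coordinate vectors. For an integer $t\ge8N$, sets $S_d\subset\mathbb R^d$ are built by the following rules.

**Rule 1.** Put $S_1=\{0,1,\dots,t-1\}$.

**Rule 2.** Suppose that $S_{d-1}$ has been built and has diameter at most $K\sigma_{d-1}$. Using Lemma 2.2 with $l=d-1$, put

$$J=(t_{d-1}t_d)^{d-1},\qquad G_m=(K+1)\sigma_{d-1}\,g_{m\bmod J}.$$

**Rule 3.** Translate copies of $S_{d-1}$ by the vectors $G_m$ and lift them along the new coordinate:

$$S_d=\Big\{\Big(p+G_m,\ \frac{mn_{d-1}-a\cdot G_m}{a_d}\Big):\ p\in S_{d-1},\ 0\le m<Jt_d\Big\}. \tag{10}$$

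**Lemma 2.3:** *The map $p\mapsto a\cdot p$ is a bijection of $S_d$ onto $\{0,\dots,n_d-1\}$. The difference $\Delta$ of any two distinct points of $S_d$ satisfies*

$$1\le|\Delta|\le C\sigma_d,\qquad a_i^2|\Delta_i|\le C|\Delta|^{k-1}\quad(1\le i\le d). \tag{11}$$

**Proof:** The case $d=1$ is clear. Assume the statement for $d-1$. The scalar product of $a$ with the point in (10) is $a\cdot p+mn_{d-1}$, so the bijection follows from (8). Put $\eta=n_{d-1}/a_d$. By (7) and (8),

$$J\eta=h_d,\qquad a_d^2\eta=\sigma_{d-1}^{k-1}. \tag{12}$$

Since $d-1<k-1$, Lemma 2.2 gives $|G_m|\le C\sigma_d$. Also $m\eta\le\sigma_d$ and $a_i\le a_d$ for $i\le d$. Hence the diameter of $S_d$ is at most $C\sigma_d$.

For two points with the same $m$, the other inequalities in (11) hold by induction. Let $m\ne m'$ and $\Gamma=|g_{m\bmod J}-g_{m'\bmod J}|$. If $\Gamma>0$, then $\Gamma\ge1$ and $|\Delta|\ge\sigma_{d-1}\Gamma$. If $\Gamma=0$, then $|\Delta_d|\ge J\eta=h_d$. In both cases $|\Delta|\ge\sigma_{d-1}\ge h_i\ge 1$ for $i<d$. Since $a_i^2=h_i^{k-2}$, this proves (11) for $i<d$.

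For $i=d$, the inequality is immediate if $|\Delta_d|\ge h_d/4$. Suppose that $|\Delta_d|<h_d/4$. From (10),

$$|\Delta_d-(m-m')\eta|\le C\eta\Gamma. \tag{13}$$

If $|m-m'|\le J/2$, the residues of $m$ and $m'$ differ by at least $|m-m'|$, so $|m-m'|\le\Gamma^{k-1}$. If $|m-m'|>J/2$, then (12) and (13) give $C\eta\Gamma\ge h_d/4>|\Delta_d|$. In either case $|\Delta_d|\le C\eta\Gamma^{k-1}$. By (12),

$$a_d^2|\Delta_d|\le C(\sigma_{d-1}\Gamma)^{k-1}\le C|\Delta|^{k-1}. \qquad ■$$

**Theorem 2.4:** *If $N\ne k$, then $\nu(\varepsilon)\ge c\varepsilon^{-\beta}$ and $\mu(\delta)\ge c\delta^{-\gamma}$ for all sufficiently small $\varepsilon,\delta>0$. If $N=k$, the same holds with the additional factors $\ln^{1-k}(1/\varepsilon)$ and $\ln^{1-k}(1/\delta)$, respectively.*

**Proof:** Let $N<k$. Take

$$H=\operatorname{diag}(8,a_2^2,\dots,a_N^2),\qquad\theta=(N-7/8)^{-1},\qquad v=\theta H^{-1}a.$$

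Condition 1 of Lemma 2.1 follows from the Cauchy–Schwarz inequality and the estimate $|v|\le1/8+N/t\le1/4$. By Lemma 2.3, the other conditions hold for $S=S_N$ and $L=\sigma_N$. In view of (9),

$$\nu\big(ct^{-k(2A+B)}\big)\ge t^{kA+B},\qquad\mu\big(ct^{-kA-(k-1)B}\big)\ge t^{kA+B}-1.$$

Next, keep only the points with $m<t_{N-1}^{N-1}$ in the last application of Rule 3. For these points $|G_m|\le Ch_N$ and $m\eta\le h_N$. Their number is $n_N/t_N^N=t^{kA\gamma_0}$. Lemma 2.1 applies to them with $L=h_N$ and gives

$$\mu\big(ct^{-kA}\big)\ge t^{kA\gamma_0}-1.$$

Since $\nu$ and $\mu$ are monotone and $t\ge8N$ is an arbitrary integer, the theorem follows for $N<k$.

Let $N\ge k$. Then $B=0$, $\beta=1/2$ and $\gamma=1$. For large $L$ take $a=L^{(k-2)/2}e$, $H=aa^T$, $\theta=1$, $v=e/|a|$ and

$$S=\{(j/|a|,\ |a|^{1/(k-1)}g_j):0\le j<n\},$$

where the $g_j$ are given by Lemma 2.2 with $l=N-1$. Choose $n=\lfloor L^{k/2}\rfloor$ if $N>k$, and $n=\lfloor L^{k/2}\ln^{1-k}L\rfloor$ if $N=k$. Then $S$ has diameter at most $CL$, and $|H\Delta|=|a||j-j'|\le|\Delta|^{k-1}$. Lemma 2.1 gives $\nu(cL^{-k})\ge n$ and $\mu(cL^{-k/2})\ge n-1$. ■

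## 3. Estimates of the number of near-critical points

In this section $N<k$, $\varphi\in\Phi_{N,k}$, $0<\varepsilon\le1$ and $w>0$. Put

$$\kappa=\varepsilon/w^2,\qquad\rho=\varepsilon^{1/k}.$$

Consider a finite set of *marked points* $p\in D$. Their first coordinates lie in the interiors of non-overlapping intervals of length greater than $w/2$, one point for each interval, and

$$\nabla\varphi(p)=\tau_pe,\qquad|\tau_p|\le\varepsilon/w,\qquad\nabla^2\varphi(p)\succeq\kappa ee^T. \tag{14}$$

Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $H_p=\nabla^2\varphi(p)+\rho^{k-2}I$. The *type* of $p$ is the sequence $r_1\le\dots\le r_N$ determined by

$$r_i=2^{u_i}\rho,\qquad u_i\in\{0,1,2,\dots\},\qquad r_i^{k-2}\le\lambda_i<(2r_i)^{k-2}.$$

Note that $r_N\le N+1$. Until Theorem 3.3, only marked points of one fixed type are considered.

The following result of Kurdyka [5] is used in its version with parameters [6].

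**Decomposition theorem.** *For a semialgebraic family of subsets of a Euclidean space there are constants $C'$ and $M$ with the following property. Every member of the family is a union of at most $C'$ pieces, and any two points $z,z'$ of a piece can be joined within it by a rectifiable path of length at most $M|z-z'|$.*

Fix $d\in\{0,\dots,N-1\}$ and put $\Lambda=r_{d+1}^{k-2}$. A pair $(H,\Pi)$ is called *admissible* if

- $H$ is positive definite and $H\succeq\kappa ee^T$;
- $\Pi$ is an orthogonal projector of rank $N-d$ that commutes with $H$;
- the eigenvalues of $H$ are at least $\Lambda$ on the range of $\Pi$ and, if $d\ge1$, at most $(2r_d)^{k-2}$ on its kernel.

For such a pair,

$$e^T\Pi H^{-1}e\le e^TH^{-1}e\le\kappa^{-1},\qquad|\Pi H^{-1}e|\le(\kappa\Lambda)^{-1/2}. \tag{15}$$

Below, a cube means the intersection of an axis-parallel cube with $D$. Let $Q$ be a cube of side $s\ge\rho$, and let $P$ be the Taylor polynomial of $\varphi$ of degree $k-1$ at a point of $Q$. There is $C_1=C_1(N,k)$ such that on $Q$

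$$|\nabla(P-\varphi)|\le C_1s^{k-1},\qquad\|\nabla^2(P-\varphi)\|+\rho^{k-2}\le C_1s^{k-2}. \tag{16}$$

Let $Z$ be the set of triples $(y,\tau,q)$ with

$$y\in Q,\qquad|\tau|\le\varepsilon/w,\qquad q=\nabla P(y)-\tau e,\qquad|q|\le C_1s^{k-1},$$

for which some admissible pair satisfies $\|H-\nabla^2P(y)\|\le C_1s^{k-2}$. Every marked point $p\in Q$ lifts to the point $(p,\tau_p,\nabla(P-\varphi)(p))$ of $Z$, as one sees by taking $H=H_p$.

By the Tarski–Seidenberg theorem, the sets $Z$ belong to one semialgebraic family depending only on $N$ and $k$. The same is true of the subsets and rescalings of $Z$ used below, since all coefficients, thresholds and scale factors can be treated as parameters. Thus $C'$ and $M$ depend only on $N$ and $k$.

Consider a Lipschitz path in $Z$. At almost every point of the path, any corresponding admissible pair satisfies

$$H\dot y=\dot\tau e+\xi,\qquad|\xi|\le R:=|\dot q|+C_1s^{k-2}|\dot y|.$$

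Applying $\Pi H^{-1}$ and using (15), one obtains

$$|\Pi\dot y|\le(\kappa\Lambda)^{-1/2}|\dot\tau|+\Lambda^{-1}R, \tag{17}$$

$$|\dot y_1|\le\kappa^{-1}|\dot\tau|+(\kappa\Lambda)^{-1/2}R+\kappa^{-1/2}(2r_d)^{(k-2)/2}|\dot y|. \tag{18}$$

In (18), the first two terms bound $|e\cdot\Pi\dot y|$. The last term bounds $|e\cdot(I-\Pi)\dot y|$, because $H\succeq\kappa ee^T$, and it is absent when $d=0$.

**Lemma 3.1:** *For $\rho\le\sigma\le N+1$, the marked points of a given type can be covered by $C\prod_{i=1}^N\max\{\sigma,r_i\}^{-1}$ cubes of side $\sigma$.*

**Proof:** First let us prove the following claim. If $\rho\le s'\le s\le r_{d+1}$, then the marked points in a cube of side $s$ can be covered by $C(s/s')^d$ cubes of side $s'$.

Let $\alpha\in(0,1)$ be a small constant, chosen below. The claim is trivial if $s'\ge\alpha s$. Otherwise, cover the cube by a bounded number of cubes of side $\alpha s$. It thus suffices to treat the case $s\le\alpha r_{d+1}$, in which $s^{k-2}\le\alpha\Lambda$.

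Choose a finite $\alpha$-net in the set of orthogonal projectors of rank $N-d$. For each element $\Pi_0$ of the net, consider the part of $Z$ where the admissible pair can be chosen with $\|\Pi-\Pi_0\|\le\alpha$. Apply the decomposition theorem to this part in the coordinates

$$z=\Big(y,\ \frac{\tau}{\alpha\sqrt{\kappa\Lambda}},\ \frac q{\alpha\Lambda}\Big).$$

By (17), along a path in any piece one has $|\Pi_0\dot y|\le(3+C_1)\alpha|\dot z|$.

Let $p,p'$ be marked points whose lifts $z,z'$ lie in the same piece. By (16), $|q-q'|\le C_1\alpha\Lambda|p-p'|$. Also $|\tau|/\sqrt{\kappa\Lambda}\le\sqrt{\varepsilon/\Lambda}\le\rho$. Hence

$$|\Pi_0(p-p')|\le M(3+C_1)\alpha|z-z'|\le M(3+C_1)\big(\alpha(1+C_1)|p-p'|+2\rho\big).$$

Choose $\alpha$ so that the coefficient of $|p-p'|$ is at most $1/2$. Then

$$|p-p'|\le2|(I-\Pi_0)(p-p')|+C\rho.$$

The projection of the cube to the $d$-dimensional kernel of $\Pi_0$ is covered by $C(s/s')^d$ sets of diameter at most $s'$. Within each piece, the marked points above one such set form a set of diameter at most $Cs'$. This proves the claim.

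Now put $s_0=\sigma$ and $s_i=\max\{\sigma,r_i\}$. Cover $D$ by $Cs_N^{-N}$ cubes of side $s_N$. For $d=N-1,\dots,0$, pass from side $s_{d+1}$ to side $s_d$. If these sides differ, then $s_{d+1}=r_{d+1}$, so the claim applies. The resulting number of cubes is at most

$$Cs_N^{-N}\prod_{d=1}^{N-1}(s_{d+1}/s_d)^d=C\prod_{i=1}^Ns_i^{-1}. \qquad ■$$

**Lemma 3.2:** *A cube of side $\rho$ contains at most $C$ marked points of a given type. For $1\le d<N$, a cube of side $s=\sqrt{r_dr_{d+1}}$ contains at most $C\varepsilon^{-1/2}s\,r_d^{(k-2)/2}$ of them.*

**Proof:** Apply the decomposition theorem to $Z$ in the coordinates $(y/s,\ \tau w/\varepsilon,\ q/s^{k-1})$, in which its diameter is at most $C$. Any two points of one piece are joined by a path with

$$\int|\dot y|\le Cs,\qquad\int|\dot\tau|\le C\varepsilon/w,\qquad\int R\le Cs^{k-1}.$$

Integrate (18) and use $\kappa^{-1/2}=w\varepsilon^{-1/2}$. On each piece, $y_1$ ranges over an interval of length at most $CwW$, where

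$$W=1+\varepsilon^{-1/2}s^{k-1}r_{d+1}^{-(k-2)/2}+\varepsilon^{-1/2}s\,r_d^{(k-2)/2}.$$

Such an interval contains the first coordinates of at most $2CW+2$ marked points. For $d=0$ and $s=\rho$, the last term of $W$ is absent and $W\le2$. For $d\ge1$ and $s=\sqrt{r_dr_{d+1}}$, the last two terms are equal and are at least 1. ■

The two lemmas lead to the central estimate of the paper.

**Theorem 3.3:** *The number $\zeta=(N-k\gamma_0/2)/(k-2)$ is positive, and the total number of marked points is at most $C\varepsilon^{-\gamma_0/2}\kappa^{-\zeta}$.*

**Proof:** By Lemmas 3.1 and 3.2, the number of marked points of one type is at most $C\min\{E_0,\dots,E_{N-1}\}$, where

$$E_0=\prod_{i=1}^Nr_i^{-1},\qquad E_d=\varepsilon^{-1/2}r_d^{(k-2)/2}(r_dr_{d+1})^{(1-d)/2}\prod_{i>d}r_i^{-1}\quad(d\ge1).$$

Fix $r_N$, and regard the $\log_2E_d$ as affine functions of $u=(u_1,\dots,u_{N-1})\in\mathbb R^{N-1}$. Denote their linear parts by $\ell_d$. All coefficients of $\ell_0$ are negative. For $d\ge1$, the coefficient of $u_i$ in $\ell_d$ is zero if $i<d$, equals $(k-1-d)/2>0$ if $i=d$, and is negative if $i>d$.

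Starting from $\omega_0=1$, one can therefore choose positive numbers $\omega_1,\dots,\omega_{N-1}$ successively so that $\sum\omega_d\ell_d=0$. Moreover, $\ell_1,\dots,\ell_{N-1}$ are linearly independent. Hence at every non-zero vector at least one $\ell_d$ is negative. By compactness,

$$\min_d\ell_d(u)\le-c|u|. \tag{19}$$

Define a real number $t\ge1$ by $r_N=\rho t^{2A}$. Let $u^*$ be the point at which $r_i=\rho h_i$ for all $i$, with the scales (7). At this point $\sqrt{r_dr_{d+1}}=\rho\sigma_d$, and (8) shows that all the $E_d$ coincide. By (8) and (9), their common value is

$$E^*=\frac{\rho^{-N}}{h_1\cdots h_N}=\rho^{-N}t^{kA+B-N(2A+B)}=\varepsilon^{-\gamma_0/2}r_N^{-(k-2)\zeta}.$$

The first expression strictly decreases with $t$, so $\zeta>0$.

By (19), $\min_dE_d\le E^*2^{-c|u-u^*|}$. Summation over integer vectors $u$ gives at most $CE^*$ marked points with the given $r_N$. Finally, every marked point satisfies $\kappa\le\lambda_N<(2r_N)^{k-2}$. Summing the geometric progression over these values of $r_N$ proves the theorem. ■

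## 4. Multiextremality and non-smoothness of the reduced function

The main results can now be proved.

**Theorem 4.1 (the number of basins):** *Let $N\ge2$, $k\ge3$ and $N\ne k$. For all sufficiently small $\varepsilon>0$,*

$$c\,\varepsilon^{-\beta}\le\nu(\varepsilon)\le C\varepsilon^{-\beta},$$

*where $\beta$ is given by (5). For $N=k$ the same holds with the lower bound multiplied by $\ln^{1-k}(1/\varepsilon)$.*

**Proof:** The lower bounds are contained in Theorem 2.4. For the upper bound, consider a family of non-overlapping $\varepsilon$-basins. Let $n_w$ be the number of those whose length lies in $(w/2,w]$, where $w=1,1/2,1/4,\dots$. Clearly $n_w\le2/w$.

Take one such basin, let $x_0$ minimize $\widetilde\varphi$ on it, and put $\kappa=\varepsilon/w^2$. By (3), the function

$$\widetilde\varphi(x)-\tfrac12\kappa(x-x_0)^2 \tag{20}$$

attains its minimum over the basin at an interior point. Above that point lies a local minimizer $p$ of $\varphi(y)-\frac12\kappa(y_1-x_0)^2$ on $D$.

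Some of the coordinates $p_2,\dots,p_N$ may equal 0 or 1. Substitute these values for the corresponding variables of $\varphi$. The result, regarded as a function on $D$, again belongs to $\Phi_{N,k}$. It satisfies (14) at $p$ by the first- and second-order necessary conditions for a minimum. At most $3^{N-1}$ different functions arise in this way.

In particular, (14) gives $\kappa\le1$, that is, $w\ge\sqrt\varepsilon$. Hence $\sum n_w\le C\varepsilon^{-1/2}$, which settles the case $N\ge k$. For $N<k$, Theorem 3.3 gives

$$n_w\le C\min\big\{w^{-1},\ \varepsilon^{-\gamma_0/2}(w^2/\varepsilon)^\zeta\big\}. \tag{21}$$

From (5), $1-2\beta=(k-2)B/(k(2A+B))$. Therefore

$$\frac{\gamma_0}2+(1-2\beta)\zeta=\frac{kA\gamma_0+NB}{k(2A+B)}=\beta,$$

so the two expressions in (21) coincide at $w=\varepsilon^\beta$. Use the first for $w\ge\varepsilon^\beta$ and the second for $w<\varepsilon^\beta$. Both sums are geometric, and $\sum n_w\le C\varepsilon^{-\beta}$. ■

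**Theorem 4.2 (the number of peaks):** *Let $N\ge2$ and $k\ge3$, and let $\gamma$ be given by (6). For all sufficiently small $\delta>0$,*

$$c\,\delta^{-\gamma}\le\mu(\delta)\le C\delta^{-\gamma},$$

*with two exceptions. If $N=k$, the lower bound is multiplied by $\ln^{1-k}(1/\delta)$. If $N<k$ and $\gamma_0=\gamma_1$, the upper bound is multiplied by $\ln(1/\delta)$.*

**Proof:** By Theorem 2.4, only the upper bound remains. The number of $\delta$-peaks is finite, since $\widetilde\varphi-x^2/2$ is concave and Lipschitz. Let $n_w$ now count the intervals between consecutive $\delta$-peaks whose length lies in $(w/2,w]$.

On such an interval consider the function (20), with $x_0$ the midpoint and $\kappa=\delta/w$. Its right derivative at the left endpoint is at most $-\delta/2$, and its left derivative at the right endpoint is at least $\delta/2$. Its minimum is therefore interior, and the preceding argument applies with $\varepsilon=\delta w$.

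The inequality $\kappa\le1$ gives $w\ge\delta$, which settles the case $N\ge k$. For $N<k$, estimate (21) becomes

$$n_w\le C\min\big\{w^{-1},\ (\delta w)^{-\gamma_0/2}(w/\delta)^\zeta\big\}.$$

For $w\ge\delta^{\gamma_1}$, the first expression sums to at most $C\delta^{-\gamma_1}$. For $\delta\le w\le\delta^{\gamma_1}$, use the second. It is a power function of $w$, equal to $\delta^{-\gamma_0}$ at $w=\delta$ and to $\delta^{-\gamma_1}$ at $w=\delta^{\gamma_1}$. Its sum over dyadic $w$ is at most $C\delta^{-\gamma}$ if $\gamma_0\ne\gamma_1$, and at most $C\delta^{-\gamma}\ln(1/\delta)$ otherwise. ■

## 5. Values of the exponents

Table 1 lists the exponents for the dimensions $N=2,3,4$ used in the experiments of [3].

**Table 1.** The pairs $(\beta,\gamma)$.

| | $k=3$ | $k=4$ | $k=5$ | $k=6$ |
|---|---|---|---|---|
| $N=2$ | 4/9, 4/5 | 3/8, 3/5 | 8/25, 8/17 | 5/18, 5/13 |
| $N=3$ | 1/2, 1 | 13/28, 13/15 | 23/55, 23/32 | 3/8, 3/5 |
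| $N=4$ | 1/2, 1 | 1/2, 1 | 12/25, 12/13 | 35/78, 9/11 |

For $2\le N<k$ one has $B>0$, and hence $\beta<1/2$. Also $\sigma_N^{k\beta}=n_N<\sigma_N^N$ for $t>1$, by (8) and (9), and hence $\beta<N/k$. So (4) is never sharp in this range. The exponent $1/2$ is first reached at $N=k$, whereas (4) would allow it from $N=k/2$ on.

For two variables, $\beta=2(k-1)/k^2$. The exponent for a one-dimensional section of $\varphi$ is only $1/k$. When $k=3$, a worst-case function can be written explicitly:

$$\varphi(y_1,y_2)=c\big[t^{-3}\sin^2\pi(ty_1-y_2)+t^{-9}\sin^2(\pi t^3y_2)\big],\qquad t\in\mathbb N.$$

Its reduced function vanishes at the multiples of $t^{-4}$ and is at least of order $t^{-9}$ halfway between them. This gives the exponent $4/9$.

The results also apply to the inner levels of the nested scheme. At level $i<N$ the first $i-1$ variables are fixed, so $N$ is replaced by $N-i+1$ in (5) and (6).

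## 6. Conclusion

For objective functions with $k\ge3$ bounded derivatives, the worst-case number of $\varepsilon$-deep minima of the reduced function has been determined. The estimate is sharp up to constants for $N\ne k$ and up to a logarithmic factor for $N=k$. The sharp exponent has also been found for the number of points of non-smoothness at which the derivative jumps across $[-\delta,\delta]$.

These are worst-case statements. The extremal functions depend on the accuracy, and the dependence of the constants on $N$ and $k$ has not been tracked. The logarithmic gaps in the exceptional cases remain open. It is also open whether $\gamma$ is the exponent for all derivative jumps of size at least $\delta$, including those without a change of sign. Theorem 2.4 supplies the lower bound for that problem.
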